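# A lower bound for memory gradient methods with Goldstein line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study methods whose search direction is a linear combination of the $m$ most recent gradients. The step size comes from an exact line search, or from a Goldstein, Armijo or Wolfe line search with a fixed sufficient decrease parameter. For every $m$ and every $\kappa\ge Cm^4$ we construct one infinitely differentiable, uniformly convex function, with condition number at most $\kappa$ and at most $\kappa^{3/2}$ variables, that is hard for all these methods. Started at the origin, each of them needs more than $c\,\kappa^{13/24}m^{-5/12}$ iterations to reduce the objective gap by a factor of ten. Here $c$ and $C$ depend only on the line search parameter. The coefficients of the direction may have any sign and size, and may be chosen with complete knowledge of the function. Thus no choice of coefficients gives the accelerated order $\sqrt\kappa$ unless $m$ is at least of order $\kappa^{1/10}$.

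*Keywords:* Unconstrained optimization; Memory gradient method; Line search; Lower complexity bound

## 1. Introduction

A line search method for the unconstrained problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

generates points

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\dots \tag{2}$$

We write $g=\nabla f$, $g_k=g(x_k)$ and $f_k=f(x_k)$. Throughout, $f$ is uniformly (strongly) convex with modulus $\mu$, and $g$ is Lipschitz continuous with constant $L$. The minimizer is $x^*$, the minimum is $f^*$, and $\kappa=L/\mu$ is the condition number.

To gain one digit in $f_k-f^*$, steepest descent with step $1/L$ needs order $\kappa$ iterations in the worst case. The conjugate gradient method on quadratics, and Nesterov's method on general $f$, need only order $\sqrt\kappa$. This order is optimal in large dimension [1,2]. When their recurrences are expanded, both methods move along a combination of all earlier gradients. Keeping only the last $m$ terms gives the direction

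$$d_k=-\sum_{i=\max\{0,\,k-m+1\}}^{k}\beta^{(k)}_ig_i. \tag{3}$$

Shi and Shen [3] proposed one choice of the coefficients in (3), together with the Goldstein line search [4]

$$\mu_2\alpha_kg_k^Td_k\le f_{k+1}-f_k\le\mu_1\alpha_kg_k^Td_k,\qquad 0<\mu_1<\mu_2<1. \tag{4}$$

They proved global convergence and studied the linear rate. They also pointed out the analogy with a truncated conjugate gradient method and suggested looking for other coefficients. Is there any choice of coefficients for which the truncated direction keeps the order $\sqrt\kappa$?

Known lower bounds beyond $\sqrt\kappa$ restrict the way in which the coefficients are chosen. For $m=1$, Altschuler and Parrilo [5] reached the order $\kappa^{0.7864\ldots}$ with predetermined step sizes. Lower bounds for predetermined step sizes were obtained in [6,7], and Jeong and Hong [8] showed that this order is sharp. These bounds do not carry over to line searches. In fact Divilkovskiy [9] has obtained a smaller exponent with adaptive step sizes.

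For general $m$, Kuruzov, Dorofeev and Gasnikov [10] studied exact minimization over the last $m$ gradients and steps. They showed that it can need order $\kappa/m$ iterations per digit asymptotically, when $\kappa$ is large compared with $m^2$. That bound is larger than ours, but it concerns the coefficients that minimize $f$ at each step. To our knowledge, no earlier result rules out acceleration for all coefficients in (3).

Here we answer the question in the negative when the memory is short. For $\kappa\ge Cm^4$, a single function makes every method of the form (2)–(4) use more than

$$c\,\kappa^{13/24}m^{-5/12}$$

iterations for the first digit (Theorem 5.1). The constants depend only on $\mu_1$. No angle condition, sign condition or bound on the coefficients is imposed. The same result holds for Armijo, Wolfe and exact line searches.

The theorem covers the method of [3], and also conjugate gradient methods that use these searches and restart every $m$ steps. It does not cover directions that reuse previous steps without restarting, such as those of Miele and Cantrell [11], because a previous step contains all earlier gradients.

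Our function uses chains of variables in which one new variable is reached per iteration. This device is classical [1,2], and nonlinear versions appear in [12]. Here the chains serve to record sums of the coefficients in (3). This leads to exact identities, which remain valid however much cancellation occurs in the direction.

Section 2 constructs the function. Sections 3 and 4 analyze the iterates, and Section 5 derives the bounds on the convergence rate. Section 6 gives a comparison with untruncated memory, and Section 7 concludes.

## 2. New test function

All norms are Euclidean, and $\mathbf 1$ is the vector of ones in $\mathbb R^M$.

**Construction A.**

*Step 0 (parameters).* Fix a real number $A\ge1$ and integers $m,P,q\ge1$. Let $\eta\in(0,1]$ be the absolute constant of Lemma 2.1 below, and set

$$\lambda=\frac1P,\quad M=\lceil33000Am^2P^2\rceil,\quad a=26\sqrt{AM},\quad \rho=6\sqrt{Am\lambda},\quad K=\frac{q^2}{\eta}. \tag{5}$$

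Let $R$ satisfy

$$a\sqrt M\le\frac{\lambda R}{60},\qquad 560K\rho\le\lambda^2R^2. \tag{6}$$

Since $\rho\ge\lambda$, it follows that

$$q^2\le K\le\lambda R^2/560. \tag{7}$$

*Step 1 (variables).* A *chain* is a tuple $y=(y_1,\dots,y_q)$. Its *links* are $v_j=y_j-y_{j+1}$ for $1\le j\le q$, where $y_{q+1}=0$.

The vector $x$ consists of a scalar $s$, a vector $w=(w_0,\dots,w_{M-1})$, and four chains for each $p=0,\dots,P-1$. The entries of the third chain belong to $\mathbb R^M$, and those of the other three are real. Put

$$t=s/R,\qquad u=w/R,\qquad Z=(t,u,v),$$

where $v$ collects the links of all chains. The map $x\mapsto Z$ is linear and invertible.

We call $[p\lambda,(p+1)\lambda]$ the $p$th *cell*. Its *core* is $[(p+\frac15)\lambda,(p+\frac45)\lambda]$, and its *middle* is $[(p+\frac25)\lambda,(p+\frac35)\lambda]$.

*Step 2 (auxiliary functions).* Fix, independently of all parameters, two $C^\infty$ functions $\chi,\omega_0:\mathbb R\to[0,1]$. We require $\chi=1$ on $[\frac15,\frac45]$ and $\chi=0$ outside $(0,1)$. We also require $\omega_0=1$ on $(-\infty,9]$ and $\omega_0=0$ on $[16,\infty)$. Put

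$$\chi_p(t)=\chi(t/\lambda-p),\qquad \omega(z)=\omega_0(\|z\|^2).$$

For $\sigma>0$ and the links of one chain, define

$$\Psi_\sigma(v_1,\dots,v_q)=\frac\sigma q\sum_{j=1}^q\phi\Big(\frac{\sqrt q\,v_j}{\sigma}\Big),\qquad \phi(z)=\frac{z}{\sqrt{1+\|z\|^2}}.$$

Finally, take a $C^\infty$ function $\varphi:\mathbb R\to\mathbb R$ with $\varphi=0$ on $(-\infty,0]$, $0\le\varphi''\le1$, and $\varphi''=1$ on $[a/M,\infty)$. Then

$$\varphi'(z)\ge z/2\qquad\text{for }z\ge2a/M. \tag{8}$$

*Step 3 (objective).* For each $p$, let $v^{(1)},\dots,v^{(4)}$ be the link vectors of its four chains. Omitting the index $p$ from these and the following quantities, put

$$\psi_e=\Psi_\lambda(v^{(e)})\quad(e=1,2,3),\qquad \psi_4=\Psi_\rho(v^{(4)}),$$

$$\begin{aligned}
b_1&=\lambda\chi_p(t), & b_2&=\chi_p(t)\big(t-p\lambda-\tfrac\eta2\psi_2\big),\\
b_3&=\lambda\chi_p(t)\,\omega(u)\big(u-\tfrac{\eta\lambda}2\psi_3\big), & b_4&=\rho\big(1-\omega(v^{(1)}/\rho)\big).
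\end{aligned}$$

Define

$$E(Z)=\frac12(t-2)^2+\frac12\|u\|^2+\frac12\|v\|^2-\eta\sum_{p=0}^{P-1}\sum_{e=1}^4b_e^T\psi_e, \tag{9}$$

$$f(x)=E(Z)+\sum_{l=0}^{M-1}\varphi\big(a(t-l/M)-w_l\big). \tag{10}$$

We denote by $r(x)\in\mathbb R^M$ the vector with components $r_l=\varphi'(a(t-l/M)-w_l)$.

**Remark.** To reduce $f$ substantially, a method must move $t$ from $0$ to $1$. The terms containing $\varphi$ force it to place many iterates in a typical cell. At some moment, therefore, all its stored gradients come from one core.

The second and third chains then ensure that the method cannot leave this core without stretching the first chain. Stretching the first chain switches on a much larger force on the fourth chain. If the cell is crossed quickly, that force raises $f$ above its initial value.

**Lemma 2.1.** *There is an absolute constant $\eta\in(0,1]$ such that $\frac12I\preceq\nabla^2E(Z)\preceq\frac32I$ for all $Z$ and all choices of the parameters.*

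**Proof.** Call a smooth map $F$ *of scale $\sigma$* if

$$\|F\|\le C\sigma,\qquad\|F'\|\le C,\qquad\|F''\|\le C/\sigma$$

everywhere, with an absolute constant $C$. By the product rule, the inner product of two maps of the same scale has a Hessian bounded by an absolute constant.

In every dimension, direct differentiation gives $\|\phi\|\le1$, $\|\phi'\|\le1$ and $\|\phi''(z)[h,h]\|\le6\|h\|^2$. Hence

$$\|\Psi_\sigma\|\le\sigma,\qquad \|\Psi_\sigma'[h]\|\le\frac1{\sqrt q}\sum_j\|h_j\|\le\|h\|,\qquad \|\Psi_\sigma''[h,h]\|\le\frac6\sigma\|h\|^2.$$

So $\Psi_\sigma$ is of scale $\sigma$.

The first two derivatives of $\omega$ are bounded independently of the dimension, and $\lambda\le1$. Thus $\lambda\chi_p(t)$, $(t-p\lambda)\chi_p(t)$ and $\lambda\omega(u)u$ are of scale $\lambda$. Multiplication by $\chi_p(t)$, by $\omega(u)$ or by a number in $[0,1]$ preserves this property. It follows that $b_1,b_2,b_3$ are of scale $\lambda$, uniformly in $\eta\le1$. Similarly, $b_4$ is of scale $\rho$. Each term $b_e^T\psi_e$ therefore has a Hessian bounded by an absolute constant.

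At any point, the terms with $e\le3$ have a nonzero Hessian for at most one $p$. The terms with $e=4$ involve disjoint sets of variables. So the Hessian of the double sum in (9) is bounded by an absolute constant $C_0\ge1$, and we take $\eta=1/(2C_0)$. □

Let $B(y,x)=f(y)-f(x)-g(x)^T(y-x)$.

**Lemma 2.2.** *The function $f$ is infinitely differentiable and has the following properties.*

1. *$\frac1{2R^2}I\preceq\nabla^2f\preceq8I$.*
2. *$f(0)=2$, $\;0\le f^*\le\frac1{20}$, and $f(x)\ge\frac14\big((t-2)^2+\|u\|^2+\|v\|^2\big)$.*
3. *$B(y,x)\ge\frac14\|Z(y)-Z(x)\|^2+\frac12\|r(y)-r(x)\|^2$ for all $x,y$.*

**Proof.** The norm of a chain lies between $\frac12$ and $q$ times the norm of its link vector. Since $1\le q\le R$, we have $\|x\|/R\le\|Z\|\le2\|x\|$. The sum in (10) is convex, and its Hessian has norm at most $1+a^2M/R^2\le2$. Property 1 now follows from Lemma 2.1.

The double sum in (9) vanishes near $Z=(2,0,0)$. So $E$ and its gradient vanish at that point, and Lemma 2.1 gives the lower bound in property 2. Direct substitution gives $f(0)=2$. At $t=2$, $w=2a\mathbf 1$, $v=0$, the value of $f$ is $2a^2M/R^2\le\frac1{20}$.

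A convex function $\varphi$ with $\varphi''\le1$ satisfies

$$\varphi(z')-\varphi(z)-\varphi'(z)(z'-z)\ge\tfrac12\big(\varphi'(z')-\varphi'(z)\big)^2$$

by [2, Theorem 2.1.5]. Adding these inequalities to the strong convexity inequality for $E$ proves property 3. □

For a sequence $\{x_k\}$, put

$$D_k=\min\{B(x_{k+1},x_k),\,B(x_k,x_{k+1})\}.$$

The lower bound will be proved for every sequence satisfying the following assumptions. A finite sequence is extended by repeating its last point.

**(H1)** There are real numbers $\gamma_{k,i}$ such that

$$x_{k+1}=x_k-\sum_{i\in W_k}\gamma_{k,i}\,g_i,\qquad W_k=\{i\ge0:\ k-m<i\le k\}.$$

We call $W_k$ the *window* at step $k$.

**(H2)** $f_k\le f_0$ for all $k$, and $\sum_{k\ge0}D_k\le A(f_0-f^*)$.

Assumption (H1) is (2)–(3) with $\gamma_{k,i}=\alpha_k\beta_i^{(k)}$.

## 3. Global properties of the iterates

We first check that the usual line searches imply (H2).

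**Lemma 3.1.** *Let $f$ be differentiable, convex and bounded below, and let $0<\mu_1<1$. Suppose that each step satisfies at least one of*

$$f_{k+1}-f_k\le\mu_1g_k^T(x_{k+1}-x_k), \tag{11}$$

$$g_{k+1}^T(x_{k+1}-x_k)\le0. \tag{12}$$

*Then (H2) holds with $A=1/\mu_1$.*

**Proof.** Put $d=x_{k+1}-x_k$. Under (11), convexity gives $g_k^Td\le f_{k+1}-f_k\le\mu_1g_k^Td$. Hence $g_k^Td\le0$ and $f_{k+1}\le f_k$, and

$$B(x_{k+1},x_k)\le-g_k^Td\le(f_k-f_{k+1})/\mu_1.$$

Under (12),

$$0\le B(x_k,x_{k+1})=f_k-f_{k+1}+g_{k+1}^Td\le f_k-f_{k+1}.$$

Summation over $k$ gives the result. □

Condition (11) is part of the Goldstein, Armijo and Wolfe rules. Condition (12) holds for exact minimization along a line or over a subspace.

In the rest of this section and in Section 4, $f$ is given by Construction A, $x_0=0$, and (H1) and (H2) hold. We write $t_k=t(x_k)$ and $Z_k=Z(x_k)$. By Lemma 2.2,

$$\|u(x_k)\|<3,\qquad\|v(x_k)\|<3,\qquad\sum_kD_k\le2A, \tag{13}$$

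$$D_k\ge\tfrac14\|Z_{k+1}-Z_k\|^2+\tfrac12\|r(x_{k+1})-r(x_k)\|^2. \tag{14}$$

**Lemma 3.2.** *If $t_i\le l/M$ for all $i\le k$, then $w_l=0$ at $x_0,\dots,x_{k+1}$.*

**Proof.** Consider the variable $w_l$ together with the $l$th components of all entries of all third chains. The function $E$ is unchanged when these variables change sign simultaneously. Its partial derivatives in these variables therefore vanish wherever they are all zero. If also $t\le l/M$, then $r_l=0$, and the same holds for $f$. The claim follows from (H1) by induction. □

For a scalar or vector function $h$, define

$$[h]_k=\sum_{j<k}\ \sum_{i\in W_j}\gamma_{j,i}\,h(x_i).$$

In particular, $x_k=-[g]_k$. For $0\le p\le P$, let $T_p$ be the first index $k$ with $t_k\ge p\lambda$, with $T_p=\infty$ if there is none. With the four chains of cell $p$ we associate the functions

$$\begin{aligned}
h_1&=\lambda\chi_p(t), & h_2&=\chi_p(t)(t-p\lambda-\eta\psi_2),\\
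h_3&=\lambda\chi_p(t)\,\omega(u)(u-\eta\lambda\psi_3), & h_4&=\rho\big(1-\omega(v^{(1)}/\rho)\big).
\end{aligned}$$

**Lemma 3.3.** *For every cell $p$, every $e\in\{1,2,3,4\}$ and all $k,k'<T_p+q$,*

$$\big\|[h_e]_k-[h_e]_{k'}\big\|\le K\,\big\|v^{(e)}(x_k)-v^{(e)}(x_{k'})\big\|\le6K. \tag{15}$$

**Proof.** Suppose that $t<p\lambda$ and that the four chains of cell $p$ vanish. Then the partial derivatives of $f$ in these chains vanish too. Hence these chains are zero at $x_k$ for $k\le T_p$.

Let $y$ be the $e$th chain, with links $v_1,\dots,v_q$. Put $\pi_j=\partial E/\partial v_j$ and $\pi_0=0$. Then

$$\partial f/\partial y_j=\pi_j-\pi_{j-1}.$$

The function $E$ is invariant under permutations of the links of one chain. Thus $v_j=v_{j-1}$ implies $\pi_j=\pi_{j-1}$. Consequently, if $y_j=0$ for all $j>i$, then $\partial f/\partial y_j=0$ for all $j>i+1$. By induction, only the first $k-T_p$ entries of $y$ can be nonzero at $x_k$ when $k\ge T_p$. In particular, $v_q=y_q=0$ at every $x_k$ with $k<T_p+q$.

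At a point with $v_q=0$, we have $\partial\psi_e/\partial v_q=q^{-1/2}I$. The derivative of $b_e^T\psi_e$ with respect to $\psi_e$ is $h_e$. All other dependence of $E$ on this chain is through a smooth function of $\|v^{(e)}\|^2$, whose derivative in $v_q$ is zero at such a point. Therefore

$$\sum_{j=1}^q\frac{\partial f}{\partial y_j}=\pi_q=-\frac{\eta}{\sqrt q}\,h_e.$$

Since $x_k=-[g]_k$, we obtain, for $k<T_p+q$,

$$[h_e]_k=\frac{\sqrt q}{\eta}\sum_{j=1}^qy_j(x_k)=\frac{\sqrt q}{\eta}\sum_{j=1}^qj\,v_j(x_k).$$

The Cauchy–Schwarz inequality and $\sum_jj^2\le q^3$ give the first inequality in (15). The second follows from (13). □

## 4. Further properties of the iterates

We now show that $t$ cannot reach $1$ quickly. The first step is to find a window that lies entirely in one core.

**Lemma 4.1.** *Suppose that $T_P<Pq/4$. Then there are a cell $p$ and an index $k_0$ with the following properties.*

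1. *$T_{p+1}<T_p+q$.*
2. *$\|Z_k-Z_{k'}\|\le\rho$ whenever $k,k'\in[T_p,T_{p+1}]$ and $|k-k'|\le m$.*
3. *$W_{k_0}\subset[T_p,T_{p+1})$, the value $t_{k_0}$ lies in the middle of cell $p$, and $t_i$ lies in its core for all $i\in W_{k_0}$.*

**Proof.** Put $\bar t_k=\min\{1,\max_{i\le k}t_i\}$. The intervals $[\bar t_k,\bar t_{k+1}]$ with $k<T_P$ cover $[0,1]$ and have disjoint interiors. Let $\delta_k$ be their lengths. Call such an interval *long* if $\delta_k\ge4/M$, and *short* otherwise.

For a long interval, at least $M\delta_k/4$ of the points $l/M$ lie in $[\bar t_k,\bar t_k+\delta_k/2]$. For each of them, Lemma 3.2 and (8) give

$$r_l(x_k)=0,\qquad r_l(x_{k+1})\ge\varphi'(a\delta_k/2)\ge a\delta_k/4.$$

By (14),

$$D_k\ge\frac{a^2M\delta_k^3}{128}\ge\frac{a^2\delta_k}{8M}.$$

By (13), the long intervals have total length at most $16AM/a^2<1/40$.

Each of the following statements therefore holds for fewer than $P/4$ cells $p$:

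- the long intervals cover a length greater than $\lambda/10$ of its middle;
- $T_{p+1}-T_p\ge q$;
- $\sum_{T_p\le k<T_{p+1}}D_k>8A\lambda$.

Choose a cell for which all three fail. Property 1 holds, and (14) gives

$$\sum_{T_p\le k<T_{p+1}}\|Z_{k+1}-Z_k\|^2\le32A\lambda. \tag{16}$$

Since $32Am\lambda\le\rho^2$, property 2 follows from the Cauchy–Schwarz inequality.

The middle has length $\lambda/5$, so short intervals cover a length at least $\lambda/10$ of it. Hence at least $\lambda M/40$ short intervals meet it in a set of positive length. All but possibly the last of these have their right endpoint in the middle. Thus at least $\lambda M/40-1$ indices $k\in[T_p,T_{p+1})$ have $t_k$ in the middle.

List these indices in increasing order, and select the $m$th, the $2m$th, and so on. The selected indices have disjoint windows contained in $[T_p,T_{p+1})$. Their number is at least

$$\frac{\lambda M}{40m}-2\ge\frac{825Am}{\lambda}-2>\frac{800Am}{\lambda}.$$

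If one of these windows contains an iterate outside the core, then $t$ changes by at least $\lambda/5$ within that window. The steps inside it then contribute at least $\lambda^2/(25m)$ to (16). This can happen for at most $800Am/\lambda$ of the windows. Any remaining selected index has property 3. □

**Theorem 4.1.** *Let $f$ be given by Construction A, and let $x_0=0$. If (H1) and (H2) hold, then $t_k<1$ for all $k<Pq/4$.*

**Proof.** Suppose that $T_P<Pq/4$, and take $p$ and $k_0$ from Lemma 4.1. Let $k_1$ be the first index after $k_0$ for which $t_{k_1}$ is outside the core of cell $p$. Then

$$k_1\le T_{p+1}<T_p+q,\qquad|t_{k_1}-t_{k_0}|\ge\lambda/5.$$

So Lemma 3.3 applies to all indices up to $k_1$. By (H1), every gradient used in steps $k_0,\dots,k_1-1$ was evaluated at an iterate in the core. For any quantity, let $\Delta$ denote its value at $k_1$ minus its value at $k_0$. Put

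$$\tau=\sum_{k=k_0}^{k_1-1}\ \sum_{i\in W_k}\gamma_{k,i}.$$

*The sum $\tau$ is large.* At an iterate in the core we have $\chi_p=1$ and $\chi_p'=0$, and the other functions $\chi_{p'}$ vanish nearby. By (13), also $\omega(u)=1$ nearby. Differentiating (9) and (10) gives

$$R\,\frac{\partial f}{\partial s}=-(2-p\lambda)+h_2+a\mathbf 1^Tr,\qquad \frac{\partial f}{\partial w}=\frac{h_3}{\lambda R}-r.$$

Eliminating $r$ and summing over the steps, we obtain the identity

$$R\,\Delta s+a\mathbf 1^T\Delta w=(2-p\lambda)\tau-\Delta[h_2]-\frac{a}{\lambda R}\mathbf 1^T\Delta[h_3]. \tag{17}$$

By (13) and (6), the left side has absolute value at least

$$\frac{\lambda R^2}5-6Ra\sqrt M\ge\frac{\lambda R^2}{10}.$$

By (15), (6) and (7), the last two terms of (17) have total absolute value at most $6K+K/10\le\lambda R^2/20$. Since $0<2-p\lambda\le2$, we conclude that

$$|\tau|\ge\lambda R^2/40. \tag{18}$$

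*The first chain is stretched.* Put $\theta_k=[h_1]_k/K$. Lemma 3.3 with $k'=0$ gives

$$|\theta_k|\le\|v^{(1)}(x_k)\|\qquad(k\le k_1). \tag{19}$$

Together with Lemma 4.1(2), Lemma 3.3 also gives $|\theta_{k+1}-\theta_k|\le\rho$ for $k_0\le k<k_1$. Since $h_1=\lambda$ in the core, (18) and (6) yield

$$|\theta_{k_1}-\theta_{k_0}|=\frac{\lambda|\tau|}{K}\ge14\rho.$$

Thus $|\theta_k|\ge7\rho$ at one of the endpoints $k_0,k_1$. Let $[k',k'']$ be the maximal interval of indices in $[k_0,k_1]$ that contains this endpoint and on which $|\theta_k|\ge5\rho$. If it is not all of $[k_0,k_1]$, its other end is adjacent to an index with $|\theta_k|<5\rho$. At that end, therefore, $|\theta_k|<6\rho$. In both cases,

$$|\theta_{k''}-\theta_{k'}|\ge\rho. \tag{20}$$

*The fourth chain gives a contradiction.* Let $k'\le k<k''$ and $i\in W_k$. By (19) and Lemma 4.1(2),

$$\|v^{(1)}(x_i)\|\ge5\rho-\rho=4\rho.$$

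Hence $h_4(x_i)=\rho$, while $h_1(x_i)=\lambda$. It follows from (20) that

$$\big|[h_4]_{k''}-[h_4]_{k'}\big|=\frac\rho\lambda\,\big|[h_1]_{k''}-[h_1]_{k'}\big|\ge\frac{\rho^2K}{\lambda}=36AmK>6K.$$

This contradicts (15). □

## 5. Linear convergence rate

It remains to choose the parameters in terms of the condition number.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge1$ be an integer, $A\ge1$ and $\kappa\ge CA^3m^4$. Then there is an infinitely differentiable function $f:\mathbb R^n\to\mathbb R$, with $n\le\kappa^{3/2}$ and $\frac8\kappa I\preceq\nabla^2f\preceq8I$, for which every sequence starting at $x_0=0$ and satisfying (H1) and (H2) obeys*

$$f_k-f^*>\frac1{10}(f_0-f^*)\qquad\text{for all }k\le N_0:=\frac{c\,\kappa^{13/24}}{A^{3/8}\,m^{5/12}}. \tag{21}$$

*In particular, with $A=1/\mu_1$, this holds for every sequence (2)–(3) whose steps satisfy the Goldstein rule (4), or more generally (11) or (12).*

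**Proof.** Use Construction A with

$$R=\frac{\sqrt\kappa}4,\qquad P=\Big\lfloor\Big(\frac{R}{6\cdot10^7A^{3/2}m^2}\Big)^{1/3}\Big\rfloor,\qquad q=\Big\lfloor\frac{\sqrt\eta\,R}{60\,(AmP^3)^{1/4}}\Big\rfloor.$$

For sufficiently large $C$ we have $P\ge1$. Since $AmP^3\le R$, we then also have $q\ge1$, after increasing $C$ if necessary. The conditions (6) hold because

$$a\sqrt M=26\sqrt A\,M\le26\cdot34000\,A^{3/2}m^2P^2\le\frac{R}{60P},\qquad 560K\rho\le\frac{560\cdot6}{3600}\,\frac{R^2}{P^2}.$$

The Hessian bounds follow from Lemma 2.2. Each of $M,P,q$ is at most $R$, so

$$n=1+M+Pq(M+3)\le6R^3\le\kappa^{3/2}.$$

By Theorem 4.1, $t_k<1$ for $k<Pq/4$. For these $k$, Lemma 2.2 gives

$$f_k-f^*>\frac14-\frac1{20}=\frac15\ge\frac{f_0-f^*}{10}.$$

Finally, $\lfloor z\rfloor\ge z/2$ for $z\ge1$. Hence, for an absolute constant $c_1>0$,

$$\frac{Pq}4\ge\frac{\sqrt\eta}{480}\,R\Big(\frac P{Am}\Big)^{1/4}\ge c_1R^{13/12}A^{-3/8}m^{-5/12}.$$

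This exceeds $N_0$ when $c$ is small enough. The last assertion follows from Lemma 3.1. □

The function is fixed before the sequence is chosen. The theorem therefore also applies to randomized methods, and to methods that compute their coefficients from any amount of information about $f$.

**Corollary 5.1.** *Let $m,A,\kappa$ be as in Theorem 5.1. Suppose that a method satisfies (H1), (H2) and*

$$f_k-f^*\le\Gamma e^{-k/T}(f_0-f^*),\qquad k\ge0,$$

*with $\Gamma\ge1$ and $T>0$, for all smooth uniformly convex functions of condition number at most $\kappa$ and all starting points. Then*

$$T\ge\frac{\lfloor N_0\rfloor}{\ln(10\Gamma)}.$$

**Proof.** Apply (21) with $k=\lfloor N_0\rfloor$. □

For fixed $m$ and $A$, the accelerated value $T=O(\sqrt\kappa)$ is therefore impossible, even if $\Gamma$ grows polynomially with $\kappa$. For fixed $A$ and $\Gamma$, it requires $m=\Omega(\kappa^{1/10})$. Indeed, either $CA^3m^4>\kappa$, or the corollary gives $\kappa^{1/24}=O(m^{5/12})$.

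The theorem also excludes the optimal rate $O(N^{-2})$ for smooth convex functions when $m$ and $A$ are fixed.

**Corollary 5.2.** *There is an absolute constant $c_2>0$ with the following property. For all integers $m\ge1$, all $A\ge1$ and all integers $N\ge A^2m^2$, there are a convex function with $L$-Lipschitz gradient and a starting point $x_0\ne x^*$ for which (H1) and (H2) imply*

$$\min_{k\le N}f_k-f^*\ge\frac{c_2\,L\|x_0-x^*\|^2}{A^{9/13}\,m^{10/13}\,N^{24/13}}.$$

**Proof.** Take $\kappa=C_2(A^9m^{10}N^{24})^{1/13}$ with a large absolute constant $C_2$. Then $\kappa\ge CA^3m^4$ and $N_0\ge N$. Combine (21) with the inequality $f_0-f^*\ge\frac L{2\kappa}\|x_0-x^*\|^2$, where $L=8$. □

## 6. Comparison with untruncated memory

Condition (11) alone does not cause the polynomial loss in Theorem 5.1. To show this, we adapt the accelerated method of Nesterov, Gasnikov, Guminov and Dvurechensky [13], replacing its exact line searches by steps that satisfy (11).

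**Proposition 6.1.** *Let $\mu_1\le\frac12$, and let $f$ be uniformly convex with Lipschitz gradient and condition number $\kappa\ge2$. From any $x_0$ there is a sequence whose steps lie in the span of all gradients computed so far, satisfy (11), and reach $f_k-f^*\le\frac1{10}(f_0-f^*)$ within $O(\sqrt\kappa\log\kappa)$ iterations.*

**Proof.** Put

$$\nu=\lceil8\sqrt\kappa\rceil,\quad a_j=\frac j{2L},\quad S_j=\frac{j(j+1)}{4L},\quad z_0=x_0,\quad R_0=\|x_0-x^*\|.$$

In round $j=1,\dots,\nu$, first take up to $\lceil4\log_2\nu\rceil$ steps from the current point $x$ along $d=z_{j-1}-x$, stopping if $g(x)^Td\ge0$. Each step uses the largest $\alpha\le1$ satisfying (11). Call the resulting point $y_j$, and set

$$\hat x_j=y_j-g(y_j)/L,\qquad z_j=z_{j-1}-a_jg(y_j).$$

The step to $\hat x_j$ satisfies (11), and the next round starts there.

All iterates have $f\le f_0$, so their gradients have norm at most $LR_0$. The distance between the current point and $z$ grows by at most $(1+j/2)R_0$ in round $j$. It is therefore at most $\nu^2R_0$ at the start of every round.

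A step toward $z_{j-1}$ either reaches that point or satisfies (11) with equality. In the latter case, convexity gives $g(x+\alpha d)^Td\ge\mu_1g(x)^Td$. Thus each such step at least halves the negative part of $g(x)^T(z_{j-1}-x)$, and

$$g(y_j)^T(z_{j-1}-y_j)\ge-LR_0^2/\nu^2.$$

Let $V_j=S_j(f(\hat x_j)-f^*)+\frac12\|z_j-x^*\|^2$, with $\hat x_0=x_0$. We have $a_j^2\le S_j/L$ and $\|g(y_j)\|^2\le2L(f(y_j)-f(\hat x_j))$. Expanding the square and using convexity gives

$$V_j-V_{j-1}\le S_{j-1}\big(f(y_j)-f(\hat x_{j-1})\big)+\frac{a_jLR_0^2}{\nu^2}\le\frac{a_jLR_0^2}{\nu^2}.$$

Summing over $j$, we obtain

$$f(\hat x_\nu)-f^*\le\frac{3LR_0^2}{\nu^2}\le\frac{6\kappa}{\nu^2}(f_0-f^*)\le\frac{f_0-f^*}{10}.\qquad\square$$

This method keeps one recursively updated vector $z_j$. Under the same condition (11), Theorem 5.1 shows that for any fixed $\varepsilon>0$, the $\kappa^{1/10-\varepsilon}$ most recent gradients cannot replace that vector.

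## 7. Conclusions

We have shown that truncating the direction to a fixed number of recent gradients is incompatible with the accelerated worst-case rate under Goldstein, Armijo, Wolfe and exact line searches. This holds for every choice of coefficients, on an infinitely differentiable, uniformly convex function. Since no sign or size condition is used, cancellation between gradients cannot remove the loss.

The result concerns the first digit of accuracy, in a dimension that grows with $\kappa$. It makes no claim about the asymptotic rate on a fixed function, and its constants are large. We do not claim that the exponent $13/24$ or the threshold $\kappa^{1/10}$ is sharp. By Theorem 5.1 and Proposition 6.1, the memory needed to gain a digit in $\kappa^{1/2+o(1)}$ iterations under (11), with fixed $\mu_1\le\frac12$, lies between $\kappa^{1/10-o(1)}$ and $\kappa^{1/2+o(1)}$. It remains to close this gap, and to decide whether a similar lower bound holds for general $m$ without (H2).
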